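# One Kink Makes Alternating Server Selection and Routing Turing-Complete

Claude

*Autonomous unpublished manuscript*

***Abstract*—A geo-replicated service maps clients to data centers, and routes responses over the links of each data center. Narayana, Jiang, Rexford and Chiang proposed that these two systems take turns minimizing a shared objective with a convex link penalty. We determine the penalties for which this always works. A differentiable penalty gives convergence to the joint optimum, by a known argument. We prove that a single kink, as in a piecewise-linear penalty or a hard capacity, lets the alternation simulate any computation when its subproblems are solved exactly. For each such penalty there is a fixed network with two data centers on which it is undecidable, given the initial mapping, whether the alternation converges to the optimum.**

**Planning ahead does not remove the difficulty. With hard capacities and restrictions on the links each client may use, it is undecidable whether any overload-free sequence of mapping and routing updates reaches the optimum. This second result needs demand that fits exactly. If demand fits with relative margin $s$ on $m$ links, then $O(m\log(2m)/s)$ atomic updates connect any two feasible configurations, whatever the number of clients.**

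## I. Introduction

Online services control wide-area traffic through two systems. *Mapping* divides each client's requests among data centers. *Routing* divides each data center's responses among its upstream links. The best joint decision solves a convex program, but the two systems often have different operators and are reconfigured separately.

Narayana *et al.* [1] asked whether they can stay separate and still attain the joint optimum. They observed that alternating optimization can stall under hard link capacities. They therefore replaced the capacities by a piecewise-linear congestion penalty, added a rule for clients that send a data center no traffic, and stated that the resulting algorithm converges to a global optimum.

Two questions remain. Which property of the penalty makes taking turns succeed? And if capacities must hold at every step, can the systems reach the optimum by some other sequence of turns? One would expect at least an efficient test, since the joint problem is a linear program, and congestion-free migration of splittable flows under a single controller is decidable in polynomial time [2]. We show that no test exists. Our contributions are as follows.

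**A dichotomy for link penalties.** Differentiability is the exact condition for the alternation to converge to the optimum on all networks. For every convex penalty with a kink, the exact alternation simulates a universal machine on a fixed network, and it approaches the optimum if and only if the machine halts (Theorem 1, §IV). The network has two data centers, identical links and finite latencies. Every subproblem has a unique optimal flow, so the result does not come from tie-breaking.

**A limit on all schedules.** With hard capacities and a list of permitted links per client, it is undecidable whether any overload-free sequence of updates reaches the optimum (Theorem 2, §V-A). When such a sequence exists, no computable function bounds its length.

**Short schedules from spare capacity.** If some configuration leaves a fraction $s$ of every link unused, all feasible configurations are connected by $O(m\log(2m)/s)$ updates. If the two endpoints themselves have headroom $\varepsilon$, the worst case is $\Theta(1/\varepsilon)$ updates (Theorem 3, §V-B). Updates are atomic within each system.

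The negative results concern specially built networks and exact arithmetic. They are compatible with the fast convergence measured in [1].

## II. How Kinks Obstruct Coordination

Consider links $A,B$ at one data center and link $C$ at another. Three clients each have unit volume. Client 1 can use $A$ or $B$, client 2 can use $A$ or $C$, and client 3 can use $B$ or $C$. All other paths are prohibitively slow. The usable paths cost the same, except that client 1 saves a small amount on $A$.

**A kink can stop both systems.** Let the slope of the penalty jump at load 1 by more than this saving, and let every client split evenly. Every link then has load 1. Any change by one system alone pushes some link past the kink and raises the objective. Yet sending clients 1, 2, 3 wholly to $A,C,B$ keeps the loads and lowers the cost.

This is the familiar failure of coordinate descent on nonsmooth functions. It shows that Theorem 1 of [1], as printed, needs a differentiability hypothesis that its piecewise-linear penalty does not meet.

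**Full links act as gears.** If the other clients on a client's links have no alternative in that data center, and the links are full, routing cannot alter the client's split. Mapping can only scale it. Fixed proportions of this kind let mapping solve an arbitrary linear program.

**Routing acts as a memory.** A client that prefers one of two links takes whatever room mapping leaves there. Its split then constrains the next mapping decision. Routing can thus return the output of one linear program as the input of the next.

## III. Network & Update Models

### A. Network and Objective

Data center $i$ has a set $J_i$ of links, and there are $m$ links in all. Client $c$ has volume $\mathrm{vol}_c>0$. A *configuration* consists of mapping fractions $\alpha_{ic}\ge0$ with $\sum_i\alpha_{ic}=1$, and routing fractions $\beta_{jc}\ge0$ with $\sum_{j\in J_i}\beta_{jc}=1$. Its flow and loads are

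$$x_{jc}=\mathrm{vol}_c\,\alpha_{ic}\beta_{jc}\quad(j\in J_i),\qquad y_j=\sum_c x_{jc}.$$

The objective is

$$\mathbf{obj}(x)=\sum_{j,c}d_{jc}x_{jc}+\sum_j\Phi(y_j).\tag{1}$$

The unit cost $d_{jc}\ge0$ combines price and latency. This is the objective of [1], with its normalizing constants absorbed into $d$. We do not use the optional mapping policies of [1].

The penalty $\Phi$ is either a finite, convex, nondecreasing function on $[0,\infty)$, or a *hard capacity*, which is zero up to some positive load and infinite beyond it. A *kink* is a positive load at which the left and right derivatives differ. A hard capacity is a kink. We choose the unit of volume so that the kink under discussion lies at load 1.

### B. Alternation and Safe Schedules

**Alternation.** From a given $\alpha$, routing minimizes (1) exactly over $\beta$, mapping then minimizes it exactly over $\alpha$, and so on. If $\alpha_{ic}=0$, routing assigns $c$ to a link of $J_i$ with least marginal cost $d_{jc}+\Phi'(y_j)$. This expresses the infinitesimal-demand rule of [1]. At a kink we use the left derivative.

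**Safe schedules.** A *capacitated network* has a capacity $\mathrm{cap}_j>0$ for each link and a set of permitted links for each client, and its cost is $d\cdot x$. A configuration is *feasible* if its flow uses only permitted links and respects all capacities. An *update* atomically changes $\alpha$ alone or $\beta$ alone. A *safe schedule* is a finite sequence of updates through feasible configurations. It may raise the cost along the way, and its reverse is also safe.

### C. Two Standard Tools

**Counter machines.** A two-counter machine has finitely many states, including *start* and *halt*. Each non-halting state either increments a counter, or tests a counter and decrements it if it is positive. The next state depends on the current state and on the outcome of the test. On input $n$ the counters begin at $(n,0)$. Such machines are universal, and for some fixed machine it is undecidable whether it halts on a given $n$ [3]. We may assume that a machine clears its counters before halting.

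We encode counters $(n_1,n_2)$ by $\xi=(2^{-n_1},2^{-n_2})$. Each transition $\tau$ then has a source state, a destination state, a guard $G_\tau\subseteq[0,1]^2$ and a diagonal matrix $M_\tau$:

| Transition on counter $e$ | Guard | Effect of $M_\tau$ |
|---|---|---|
| increment | all of $[0,1]^2$ | halves $\xi_e$ |
| decrement | $\xi_e\le 1/2$ | doubles $\xi_e$ |
| zero | $\xi_e=1$ | none |

**Error bounds.** Distances are in $\ell_1$. Write $\mathrm{viol}(x)=\|(Ax-b)_+\|_1$. Hoffman's theorem [4] states that the distance from $x$ to a nonempty set $\{Ax\le b\}$ is at most $\mathrm{viol}(x)$ times a constant that depends only on $A$.

Consequently there is an $H$, depending only on $A$ and $d$, with the following property. Whenever $\min\{d\cdot x:Ax\le b\}$ has value $\mathrm{opt}$ and optimal set $X^*$, every $x$ satisfies

$$\mathrm{dist}(x,X^*)/H\ \le\ d\cdot x-\mathrm{opt}+H\,\mathrm{viol}(x).\tag{2}$$

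To see this, first move $x$ to a nearest feasible point, which changes $d\cdot x$ by $O(\mathrm{viol}(x))$. Then apply Hoffman's theorem again with the extra row $d\cdot x\le\mathrm{opt}$.

## IV. Alternation Under a Kinked Penalty

We build a linear program whose alternation runs a machine (§IV-A), show how a network enforces linear constraints (§IV-B), and state the dichotomy (§IV-C).

### A. A Linear Program That Computes

Fix a machine. Let $\mathbb R^D$ have a coordinate $0$, and a block of three further coordinates for each state. For a triple $u$, let $[q,u]$ be the vector with $u$ in the block of $q$ and zeros elsewhere. We represent a machine configuration $(q,\xi)$ by

$$p=L\mathbf 1+[q,\ \mu(1,\xi)].\tag{3}$$

We call $L$ the *level* and $\mu$ the *mass*. The level will fall quickly enough that no coordinate of $p$ ever increases.

Add two transitions out of *halt*, called *descend* and *stop*, both with guard $[0,1]^2$. *Descend* leads back to *halt*. The vector $z\in[0,1]^N$ consists of a number $\ell$ and a triple $u_\tau=(\mu_\tau,w_\tau)$ for every transition. Put $u'_\tau=\tfrac12(\mu_\tau,M_\tau w_\tau)$ for the machine's own transitions, and $u'_\tau=u_\tau$ for *descend*. Define

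$$\mathrm{old}(z)=\ell\mathbf 1+\sum_\tau[\mathrm{src}\,\tau,u_\tau],$$

$$\mathrm{new}(z)=\Big(\ell-\sum_{\tau\ne\mathrm{stop}}\mu_\tau\Big)\mathbf 1+\sum_{\tau\ne\mathrm{stop}}[\mathrm{dst}\,\tau,u'_\tau].$$

Let $\mathrm{tie}(z)$ be the sum of $\mu_\tau$ over the zero transitions and *stop*. For a constant $W>0$, put $\gamma\cdot z=W\sum_k\mathrm{old}_k(z)+\mathrm{tie}(z)$. Every entry of $\gamma$ is positive.

**PROGRAM**

$$\begin{aligned}
\text{minimize}\quad&\gamma\cdot z+\textstyle\sum_kp_k\\
\text{subject to}\quad&w_\tau\in\mu_\tau G_\tau\ \ \forall\tau,\qquad \mathrm{new}_0(z)\ge0,&&\text{(4a)}\\
&\mathrm{new}(z)\le p\le\mathrm{old}(z),&&\text{(4b)}\\
\text{variables}\quad&z\in[0,1]^N,\quad p\in[0,1]^D.
\end{aligned}$$

Constraints (4a) and (4b) are homogeneous linear inequalities.

**Lemma 1:** Let $W$ be a sufficiently large integer. Start from (3) with $L=1/2$, $\mu=1/8$ and the initial configuration for input $n$, and minimize alternately over $z$ and $p$. Every minimizer is unique. Each round performs one machine step, with $p_0>1/4$, until the machine halts. If it halts, the iterates reach $(z,p)=(0,0)$ after finitely many rounds.

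*Proof.* By (4a), $\mathrm{new}(z)\ge0$. So the step over $p$ sets $p=\mathrm{new}(z)$.

For the step over $z$, let $p$ have the form (3). Suppose that $L\ge\mu$, or that $q=\textit{halt}$ and $L=0$. First consider minimizing $\mathrm{tie}(z)$ under the additional constraint $\mathrm{old}(z)=p$. This forces $\ell=L$. It also forces $u_\tau=0$ for transitions that do not leave $q$, while the other triples sum to $\mu(1,\xi)$. Note that $\mu_\tau=0$ implies $u_\tau=0$. There are five cases.

- An increment state has only one transition.
- At a test with $\xi_e=1$, the guards force all mass onto the zero transition.
- At a test with $\xi_e\le1/2$, only putting all mass on the decrement gives $\mathrm{tie}(z)=0$.
- At *halt* with $L\ge\mu$, only putting all mass on *descend* gives $\mathrm{tie}(z)=0$.
- At *halt* with $L=0$, (4a) forces all mass onto *stop*.

In the first three cases, $\mathrm{new}(z)$ represents the next machine configuration with level $L-\mu$ and mass $\mu/2$. In the fourth it is $p-\mu\mathbf 1$, and in the fifth it is $0$. In all cases $0\le\mathrm{new}(z)\le p$. So the auxiliary problem has a unique solution $z^*$.

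A point that is feasible for the actual step violates the auxiliary constraints by $\sum_k(\mathrm{old}_k(z)-p_k)$. By (2), any $W\ge H$ makes $z^*$ the unique minimizer of $\gamma\cdot z$. This $H$ does not depend on $p$.

After $t$ machine steps, $\mu=2^{-t-3}$ and $L=1/4+2\mu$. This level is an integer multiple of $\mu$. If the machine halts, *descend* therefore brings the level to exactly zero, and *stop* gives $p=0$. The next step gives $z=0$, since $\gamma>0$. ∎

Thus exact two-block coordinate descent on a fixed linear program is already universal. It remains to obtain this behavior from a network, whose flow constraints are only those of a transportation problem.

### B. Linear Constraints From Two Data Centers

Take any rational row vectors $a_r\in\mathbb Q^N$. Append a *zero row*, and a *spare row* $a_0$ equal to minus the sum of all the other rows. For each row $r$ and variable $v$, put

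$$a^\pm_{rv}=1+\max(\pm a_{rv},0),\qquad A_v=\sum_ra^+_{rv}=\sum_ra^-_{rv},\qquad b_r=\sum_v(a^+_{rv}+2a^-_{rv}).$$

The *gear network* is the following capacitated network.

- Data center 1 has a link $(r,v,\pm)$ of capacity $3a^\pm_{rv}$ for every row, variable and sign.
- Data center 2 has a *pair link* of capacity $A_v$ for each variable, and a *row link* for each row. The zero row's link has capacity $3N$. The other row capacities are set in each application.
- Each *gear* client $v^\pm$ has volume $2A_v$. It may use the links $(r,v,\pm)$, over all $r$, and the pair link of $v$.
- Each link $(r,v,\pm)$ has a *wire* client whose volume equals its capacity. The wire may use that link and row link $r$.

The gears are *intact* if each $v^\pm$ splits its traffic at data center 1 in proportion to the numbers $a^\pm_{rv}$.

**Lemma 2:** In a feasible flow with intact gears, there is a $z\in[0,1]^N$ such that $v^+$ carries $(1+z_v)a^+_{rv}$ and $v^-$ carries $(2-z_v)a^-_{rv}$ on their links at data center 1. The wires put

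$$b_r+a_r\cdot z+(\text{total slack of the links }(r,v,\pm))$$

on row link $r$. If the links $(r,v,\pm)$ are all full, no feasible routing update changes the flow of a gear or wire.

*Proof.* Let $v^\pm$ carry $t^\pm_va^\pm_{rv}$, where $0\le t_v^\pm\le2$. The pair link carries $A_v(4-t_v^+-t_v^-)$, so $t_v^++t_v^-\ge3$. Each wire sends to data center 2 the amount $t_v^\pm a^\pm_{rv}$ plus the slack of its other link. The zero row therefore gives $\sum_v(t_v^++t_v^-)\le3N$.

Hence $t_v^++t_v^-=3$ for all $v$, and $z_v=t_v^+-1$ gives the stated formulas. Finally, a wire has one permitted link in each data center, and a gear has one in data center 2. If its links at data center 1 are full, a gear must occupy exactly the room left by the wires. ∎

Conversely, every $z\in[0,1]^N$ defines such a flow of gears and wires that fills data center 1, the pair links and the zero row's link. Since $t^\pm_v\ge1$, a gear never loses all its traffic at data center 1.

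### C. The Dichotomy

We let mapping choose $z$ through a gear network, and store each $p_k$ in the routing of one further client. A kink then enforces the capacities exactly, provided that the other costs are small enough. Appendix A gives the details.

**Theorem 1:** Let $\Phi$ be a penalty as in §III-A, and let the alternation be as in §III-B.

(a) If $\Phi$ has no kink, the objective converges to its global minimum on every network and from every initial mapping.

(b) Suppose that $\Phi$ has a kink. For every two-counter machine there are a network with two data centers and rational volumes and costs, a constant $\Delta>0$, and rational initial mappings $\alpha(n)$ computable from $n$, such that the alternation from $\alpha(n)$ behaves as follows.

- Every subproblem has a unique optimal flow.
- If the machine halts on $n$, a global optimum is reached after finitely many rounds.
- Otherwise the objective always exceeds the global minimum by at least $\Delta$.

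Part (a) is essentially known (§VI), and is included to complete the dichotomy. By part (b), convergence to the optimum is undecidable on one fixed network, and no algorithm can approximate the limiting objective there to within $\Delta/3$.

## V. Safe Schedules

The alternation is greedy, so one may hope to escape Theorem 1 by planning. We now allow any safe schedule.

### A. Without Spare Capacity

If every client may use every link, three updates suffice: route in proportion to capacity, install the target mapping, and install the target routing. The problem changes once some paths are excluded, for example by a latency bound.

The construction combines two obstacles identified in [1]. Full links freeze a client's split, and the split can be rewritten only while mapping sends that client elsewhere. We use these splits as registers. Appendix B shows that a schedule gains nothing by executing fractions of several machine steps at once.

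**Theorem 2:** For every two-counter machine there are a capacitated network with two data centers and unit costs in $\{0,1\}$, a feasible target configuration of cost zero, and rational feasible initial configurations computable from $n$, with the following properties.

- If the machine halts on $n$, a safe schedule reaches the target.
- Otherwise all configurations reachable by safe schedules have the same positive cost.

So on one fixed network it is undecidable whether the target, or any optimum, can be reached safely. The existence of a schedule of a given length is a first-order statement over the reals, and is decidable by Tarski's theorem. Hence no computable function of the input bounds the length of the shortest schedule.

### B. With Spare Capacity

In Theorem 2, total demand equals total capacity. Any margin removes the obstruction, even if the initial and target configurations saturate links. The *utilization* of a configuration is $\max_jy_j/\mathrm{cap}_j$. Appendix C proves the following.

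**Theorem 3:** Consider a capacitated network with $m$ links and any number of clients and data centers.

(a) For $0<\varepsilon\le1$, any two feasible configurations of utilization at most $1/(1+\varepsilon)$ are joined by a safe schedule of at most $4\lceil1/\varepsilon\rceil$ updates. On some network with three links, $1/(3\varepsilon)$ updates are necessary.

(b) If some feasible configuration has utilization at most $1-s$, where $s>0$, then any two feasible configurations are joined by a safe schedule of $O(m\log(2m)/s)$ updates.

## VI. Related Work

**Server selection and traffic engineering.** The model and the alternation come from [1], which builds on [5], [6]. Routing idle traffic by marginal cost goes back to Gallager [7]. Theorem 1(a) combines that idea with the Frank–Wolfe argument [8], and we do not claim it as new.

**Coordinate descent.** Block methods are known to stall on nonsmooth objectives. Tseng [9] proves convergence results when the nonsmooth part is separable, and Werner *et al.* [10] study the choice among tied minimizers. Theorem 1(b) shows that success cannot be recognized even when there are no ties.

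**Algorithms that simulate computation.** Piecewise-affine maps can simulate Turing machines [11], and our counter encoding is standard in that area. PSPACE-hardness is known for predicting the simplex method [12] and online gradient descent [13]. BGP can simulate logic circuits [14], and learning dynamics in games can be Turing-complete [15]. Our dynamics must minimize a single objective exactly at every step, and that objective is convex in the flow.

Three ingredients have classical antecedents. Itai [16] encoded linear programs by flows with equality side constraints. Balas [17] described unions of polyhedra by scaled copies. Mangasarian and Meyer [18] showed that solutions of linear programs survive small perturbations of the objective.

**Congestion-free updates.** SWAN [19] interpolates between flows in $O(1/\varepsilon)$ steps when both have headroom $\varepsilon$. Theorem 3(a) adapts this to two systems. Brandt *et al.* [2] decide migration without headroom in polynomial time by creating slack where possible, an idea we also use in Theorem 3(b). Their model controls whole paths and allows asynchronous changes. Ours has atomic updates but divides control between two systems. The survey [20] describes polynomial algorithms for splittable flows, and NP-hardness under unsplittability or memory limits. We know of no earlier undecidability result for migrating splittable flows.

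## VII. Conclusion

Alternating mapping and routing converges to the joint optimum on all networks exactly when the link penalty is differentiable. With a kink, the exact alternation can run any program. With hard capacities, restricted paths and no spare capacity, even the existence of a safe path to the optimum is undecidable. A service that keeps the two systems separate can recover guarantees by smoothing its penalty, or by keeping a capacity margin and planning its updates. We leave open the best dependence on $m$ in Theorem 3(b).

## Appendix A. Proof of Theorem 1

**Differentiable penalties.** Without a kink, $\Phi$ is continuously differentiable. Let $(\alpha,\beta)$ be the configuration after a routing step. Let $x$ be its flow, $\pi=\nabla\mathbf{obj}(x)$, and $E$ its excess over the minimum. By optimality and the rule for idle clients, $\beta$ uses only links that minimize $\pi_{jc}$ within their data center.

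Let $x^*$ be an optimal flow with mapping $\alpha^*$, and let $\tilde x$ be the flow of $(\alpha^*,\beta)$. Then

$$\pi\cdot(\tilde x-x)\le\pi\cdot(x^*-x)\le-E.$$

Mapping may choose $(1-\theta)\alpha+\theta\alpha^*$. So the next excess is at most $(1-\theta)E+\theta\rho(\theta)$, where $\rho(\theta)\to0$ as $\theta\to0$, uniformly over the compact set of flows. The limiting excess is thus at most $\rho(\theta)$ for every $\theta\in(0,1]$. This proves (a).

We prove (b) first for a capacitated network, and then transfer it to (1).

**Step 1: A capacitated network.** Take the gear network whose rows are the inequalities (4a), written as $a_r\cdot z\le0$, together with the rows $-\mathrm{old}_k$ and $\mathrm{new}_k$ for every $k$. Give each of these row links capacity $b_r$, plus 1 in the case of $\mathrm{new}_k$. Give the spare link enough capacity for all its wires.

For each $k$ add a *latch* client of volume 1, permitted only on the links of rows $-\mathrm{old}_k$ and $\mathrm{new}_k$. Write $p_k$ and $1-p_k$ for its flows on them. When the gears are intact and data center 1 is full, Lemma 2 shows that the row capacities say exactly (4a) and (4b).

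Scale $\gamma$ up so that $\gamma_v\ge a_{0v}$ for all $v$, which does not affect Lemma 1. The unit cost is 0 in data center 1, 2 on the spare link, and 1 on every other link. There are two surcharges. Gear $v^+$ pays an extra $(\gamma_v-a_{0v})/A_v$ in data center 1. Latch $k$ pays an extra 1 on the link of $-\mathrm{old}_k$.

Consider a mapping step with intact gears, in which each gear is routed to its pair link at data center 2. If a link of data center 1 has slack, moving its wire's traffic there keeps feasibility and lowers the cost. So every optimum fills data center 1. The total load of data center 2 is then fixed, and the cost is

$$\text{const}+a_0\cdot z+\sum_v(\gamma_v-a_{0v})z_v+\sum_kp_k=\text{const}+\gamma\cdot z+\sum_kp_k.$$

Hence mapping performs the step over $z$. By Lemma 2, routing can then change only the latches, so it performs the step over $p$ and leaves the gears intact. By Lemma 1, both steps have unique optimal flows. Let $\alpha(n)$ be the mapping given by the first step over $z$.

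Now consider all feasible flows, whether or not the gears are intact. Apart from surcharges, their cost is twice the total volume minus a positive combination of the loads of the non-spare links. The capacity of the pair link forces $v^+$ to send at least $A_v$ to data center 1. The latch surcharges are nonnegative.

The flow of $(z,p)=(0,0)$ minimizes all these terms at once. In particular, it fills every non-spare link, because (4a) and (4b) are homogeneous. So it is a joint optimum. Moreover, every joint optimum has the same loads as this flow, and has $p=0$.

**Step 2: Identical links.** Multiply all volumes and capacities by a small rational $\eta>0$. On each link $j$, add a background client of volume $1-\eta\,\mathrm{cap}_j$, permitted only there and with unit cost zero. Raise every capacity to 1. This changes nothing in Step 1. All feasible loads now lie in $[1-\eta C,1]$, where $C$ is the largest original capacity.

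Write the routing step, the mapping step and the joint problem as linear programs in $x$, with $d=0$ on forbidden pairs. Each has nonnegativity, volume and capacity constraints, and the constraints $x_{jc}=0$ on forbidden pairs. Routing also fixes each client's total at each data center. Mapping instead fixes the gear proportions and the flow $\eta p_k$ of each latch on its first link.

In all three programs, only the right-hand sides depend on $\eta$, on $n$ and on the round. So a single $H$ serves in (2) for all of them.

**Step 3: The penalty.** Total load is constant, so we may subtract an affine function from $\Phi$ and assume $\Phi(1)=\Phi'_-(1)=0$. Choose a rational $g$ with $0<g\le\Phi'_+(1)$, and put $\psi(y)=\Phi(\min(y,1))$. Then $\psi$ is convex, and

$$\Phi(y)\ge\psi(y)+g\,(y-1)_+,$$

with equality for $y\le1$. On $[1-\eta C,1]$ the slopes of $\psi$ are bounded in absolute value by some $\omega$. Since left derivatives of convex functions are left-continuous, we can take $\omega\to0$ as $\eta\to0$.

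The final network uses objective (1) and permits all pairs. Formerly permitted pairs cost $\zeta d_{jc}$, and formerly forbidden pairs cost $g$. Choose a rational $\zeta>0$, and then $\eta$, so that

$$2H\zeta\le g,\qquad \omega<\zeta/H,\qquad \zeta\max d_{jc}+\omega<g.$$

Let $x$ be any candidate flow in a routing step, a mapping step or the joint problem. Let $V$ be its total forbidden traffic plus its total load above 1. Its violation of the corresponding program in Step 2 is at most $2V$. The factor 2 arises because mapping may divert part of a latch to data center 1, where all of that traffic is forbidden.

Let $x^\circ$ be a nearest optimal solution of that program. By convexity of $\psi$ and by (2),

$$\begin{aligned}
\mathbf{obj}(x)-\mathbf{obj}(x^\circ)&\ge\zeta\,d\cdot(x-x^\circ)+gV-\omega\|x-x^\circ\|_1\\
&\ge(\zeta/H-\omega)\,\|x-x^\circ\|_1.
\end{aligned}\tag{5}$$

It remains to check idle clients. A gear with no traffic at data center 2 is assigned to its pair link, since $\zeta\max d_{jc}<g-\omega$. Every other idle client–data center pair has no permitted link, and its assignment plays no role in (5). So $x^\circ$ is itself a candidate at each step.

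By induction, (5) shows that the alternation on (1) has the same unique optimal flows as in Step 1. It also shows that the joint optima are unchanged, since they all have the same loads and the same linear cost.

If the machine halts, the alternation reaches one of them. Otherwise latch 0 always carries more than $\eta/4$ on a link where it carries nothing in any optimum. Then (5) gives the gap $\Delta=(\zeta/H-\omega)\eta/4$. ∎

## Appendix B. Proof of Theorem 2

A *lock system* is a nonempty rational polytope $Q$ with a list of pairs $(f,g)$ of rational linear forms that are nonnegative on $Q$. We call these pairs *locks*. One may *move* from $z\in Q$ to $z'\in Q$ if

$$f(z)g(z')=f(z')g(z)\quad\text{for every lock.}$$

So the ratio $f:g$ can change only by passing through $(0,0)$.

**Step 1: Networks realize lock systems.** Add coordinates for the forms and for the slacks of inequalities, and rescale. Our polytope will lie in the nonnegative orthant, so we may assume that $Q=\{z\in[0,1]^N:a_r\cdot z=h_r\ \forall r\}$ and that each lock is a pair of coordinates.

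Take the gear network with these rows, giving row link $r$ capacity $b_r+h_r$. For each lock and each of its two coordinates $v$, include also:

- a row $-z_v$, whose link has capacity $b_r$;
- a new link of capacity 1 at data center 1;
- a wire of volume 1, permitted on these two links.

Each lock has a client of volume 2, permitted on its two new links at data center 1 and on the spare link. Choose the capacity of the spare link so that total capacity equals total volume.

A point $z\in Q$ defines a flow $x(z)$, in which each lock client carries the values of its two coordinates at data center 1. This flow fills every non-spare link, and hence the spare link too. Conversely, every feasible flow fills every link. By Lemma 2, a feasible flow with intact gears therefore equals $x(z)$ for some $z\in Q$.

A routing update cannot change $x(z)$, because the lock clients, like the gears, must occupy exactly the room left by their wires. It can change only the routing of idle clients. A mapping update keeps the gears intact and rescales the split of each lock client, so it performs a move.

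Conversely, any move takes two updates. Routing first gives every idle client the split it needs in $x(z')$, and mapping then installs $x(z')$. So safe schedules reach exactly the flows that moves reach.

**Step 2: A graph of polytopes.** In the state diagram of the machine, replace each transition $\tau$ by a path of five edges. The resulting undirected graph has no cycle shorter than five. Give each machine state $q$ the polytope $P_q=[0,1]^2$, and each interior vertex of the path for $\tau$ the polytope $G_\tau$.

For adjacent vertices, let $M_{qq'}$ be $M_\tau$ on the last edge of that path in the forward direction, $M_\tau^{-1}$ on that edge backward, and the identity otherwise. Let $M_{qq}$ be the identity.

A *position* is a pair $(q,\xi)$ with $\xi\in P_q$. It is joined to $(q',M_{qq'}\xi)$ whenever $q'$ is adjacent to $q$ and this pair is a position. From a valid counter encoding one reaches only valid encodings, since coordinates remain powers of two that are at most 1.

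The valid positions form a subdivision of the undirected configuration graph of the machine. The machine is deterministic, so a configuration eventually halts if and only if its successor does. Hence the initial position is connected to a position at *halt* if and only if the machine halts. In that case it is connected to $(\textit{halt},(1,1))$.

**Step 3: The locks.** Let $Q$ consist of weights $\lambda_q\ge0$ summing to 1, and vectors $u_q\in\lambda_qP_q$, over all vertices $q$. The *support* of a point is $\{q:\lambda_q>0\}$. A point is *pure* if its support is a single vertex. Pure points correspond to positions.

Write $N[q]$ for $q$ together with its neighbors, and define

$$\Lambda_q=\sum_{q'\in N[q]}\lambda_{q'},\qquad R_q=\sum_{q'\in N[q]}M_{q'q}u_{q'}\in\mathbb R^2.$$

There are two kinds of locks:

- *data locks* $(\Lambda_q,R_{q,1})$ and $(\Lambda_q,R_{q,2})$, for every $q$;
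- *control locks* $(\lambda_q,\lambda_{q'})$, for all distinct nonadjacent $q,q'$.

Joined positions $(q,\xi)$ and $(q',\xi')$ are one move apart. Indeed, the data locks of $q$ and $q'$ have equal values at the two points. Any other vertex is adjacent to at most one of $q,q'$, so its data locks vanish at one of the points. Every control lock also vanishes at one of them.

For the converse, observe that a vertex $b$ entering the support in a move must be adjacent to every vertex $a$ of the previous support. Otherwise the lock $(\lambda_a,\lambda_b)$ would be violated.

Consider a sequence of moves from a pure point $(q,\xi)$, up to and including the next pure point if there is one. We claim that all its supports lie in $N[q]$. This holds after the first move, by the observation. Each later move starts from a support with two distinct vertices $a,a'\in N[q]$. If $b\notin N[q]$ entered, it would be adjacent to both. Then neither is $q$, and $q,a,b,a'$ is a cycle of length four, a contradiction.

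Hence $\Lambda_q=1$ throughout the sequence, and the data locks keep $R_q=\xi$. The next pure point $(q',\xi')$ therefore has $q'\in N[q]$ and $M_{q'q}\xi'=\xi$. It equals $(q,\xi)$ or is joined to it.

**Step 4: Costs.** Let $z_v$ be the coordinate $\lambda_{\textit{halt}}$, left unscaled. Give gear $v^+$ unit cost 1 on its pair link, and let all other costs be zero. Then $x(z)$ costs $A_v(1-\lambda_{\textit{halt}})$. The initial and target configurations realize the initial position and $(\textit{halt},(1,1))$.

If the machine halts, Steps 1–3 give a safe schedule to the target flow. One more routing update sets the routing of idle clients.

Suppose conversely that a reachable point has $\lambda_{\textit{halt}}>0$. By the claim in Step 3, some reachable position lies at *halt* or at a neighbor of it. A position at such a neighbor is joined to a position at *halt*, so the machine halts. Thus, if the machine does not halt, every reachable configuration costs $A_v$. ∎

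## Appendix C. Proof of Theorem 3

**Interpolation.** For feasible flows $x^0,x^1$, put $x^\lambda=(1-\lambda)x^0+\lambda x^1$. Let $(\alpha^\lambda,\beta^\lambda)$ be a configuration with this flow. The mapping $\alpha^\lambda$ is affine in $\lambda$. For $\lambda<\mu\le1/2$, it follows that $\alpha^\lambda\le\frac{1-\lambda}{1-\mu}\alpha^\mu$, and so

$$\text{flow of }(\alpha^\lambda,\beta^\mu)\ \le\ \frac{1-\lambda}{1-\mu}\,x^\mu.\tag{6}$$

We advance from $\lambda$ to $\mu$ in two updates, routing first.

**Part (a).** By (6), it is safe to divide $1-\lambda$ by up to $1+\varepsilon$ at each advance. Since $(1+\varepsilon)^{\lceil1/\varepsilon\rceil}\ge2$, we reach $\lambda=1/2$ in at most $2\lceil1/\varepsilon\rceil$ updates. Do the same from the other endpoint, and reverse that schedule.

For the lower bound, take the network of §II with capacities $1+\varepsilon$ and the slow paths forbidden. Move clients 1, 2, 3 from $B,A,C$ to $A,C,B$. The total slack is always $3\varepsilon$, so a routing update shifts at most $3\varepsilon$ of client 1. A mapping update shifts none of it.

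**Part (b): Creating slack.** We process the links in $m$ stages. At stage $k$, let $G$ be the set of $k-1$ processed links and $B$ its complement. Let $C_k$ be the largest capacity in $B$, and put $\sigma_k=sC_k(8m)^{-k}$.

The stage will add at most $\sigma_k$ traffic to $G$ and none to $B$. It will end with some link of $B$ having slack at least $\sigma_k/(2m)$, and this link joins $G$. Later stages add at most $\sum_{l>k}\sigma_l\le\sigma_k/(7m)$ to it. So it keeps slack at least $\sigma_k/(4m)$, and all the stages are safe.

If a link of $B$ already has slack $\sigma_k/(2m)$, there is nothing to do. Otherwise $B$ carries at least $\mathrm{cap}(B)-\sigma_k/2$. By hypothesis, the clients permitted only on $B$ have total volume at most $(1-s)\,\mathrm{cap}(B)$. So the other clients place at least $sC_k-\sigma_k/2\ge\sigma_k$ on $B$.

Call a client–data center pair *open* if the client has a permitted link of $G$ in that data center. There are two cases.

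- If open pairs place at least $\sigma_k/2$ on $B$, one routing update moves that amount to $G$.
- Otherwise one routing update moves all of their traffic on $B$ to $G$, and routes the idle open pairs to $G$. Clients that have an open pair still place at least $\sigma_k/2$ on $B$, through pairs that use only $B$. One mapping update shifts $\sigma_k/2$ of this traffic to open pairs.

In either case some link of $B$ gains slack $\sigma_k/(2m)$. After at most $2m$ updates we have a flow $x^0$ of utilization at most $1-\theta$, where $\theta=s(8m)^{-m-1}$.

**Part (b): Enlarging the slack.** Let $x^1$ have utilization at most $1-s$. Then $x^\lambda$ has utilization at most $1-\max(\theta,\lambda s)$. Advance from $\lambda$ to

$$\mu=\min\{1/2,\ \lambda+\tfrac12\max(\theta,\lambda s)\}.$$

The factor in (6) is at most $1+2(\mu-\lambda)\le1+\max(\theta,\mu s)$, so this is safe. Every advance except possibly the last multiplies $\lambda+\theta/s$ by at least $1+s/4$. We therefore reach $\lambda=1/2$ after $O(\log(s/\theta)/s)=O(m\log(2m)/s)$ advances. The utilization there is at most $1-s/2$.

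Apply this procedure to both given configurations. Join the two results by part (a) with $\varepsilon=s/2$, and reverse the second schedule. ∎
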